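# A Projection Algorithm with Strong and Almost Everywhere Convergence for Nonmonotone Equilibrium Problems Having a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in a closed subspace of a vector-valued $L^2$ space, a setting that includes every Hilbert space. The bifunction is convex and continuous in its second argument and norm upper semicontinuous in its first. The Minty problem is assumed solvable, and no monotonicity is required. We give an algorithm, with one subgradient and one projection onto the feasible set per iteration, that converges to a solution both strongly and almost everywhere. For every $r>2$, the pointwise $r$-variation of its iterates obeys an explicit $L^2$ bound. In separable spaces, both modes of convergence persist almost surely under unbiased noise with a bounded conditional moment of order greater than one. In $L^2(0,1)$, the strongly convergent algorithm of Dinh and Kim can diverge almost everywhere, and no deterministic strongly convergent method can guarantee finite $2$-variation.

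**2020 Mathematics Subject Classification:** 90C33; 65K15; 47J25; 62L20

**Keywords:** Nonmonotone equilibria; Minty solution; projection algorithm; almost everywhere convergence; variation inequality; hysteresis

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, the set $\Omega\supset C$ is open and convex, and $f:\Omega\times\Omega\to\mathbb R$ satisfies $f(x,x)=0$ on $C$. The equilibrium problem $\mathrm{EP}(C,f)$ and its Minty problem have the solution sets

$$S=\{x\in C: f(x,y)\ge 0\ \ \forall y\in C\},\qquad S_M=\{u\in C: f(y,u)\le 0\ \ \forall y\in C\}.$$

Extending work of Ye and He [22], Dinh and Kim [9] solved $\mathrm{EP}(C,f)$ without monotonicity. They assumed $S_M\neq\emptyset$ and

- **(A1)** $f(x,\cdot)$ is convex on $\Omega$ for each $x\in C$;
- **(A2)** $f$ is jointly sequentially weakly continuous on $\Omega\times\Omega$.

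Their Theorem 4.1 gives a sequence that converges strongly to a point of $S$. Related methods appear in [8, 19]. Dinh, Thanh, Tuyen and Chen [10] recently obtained strong convergence without joint weak continuity and with simpler projections. For Lipschitz variational inequalities in $\mathbb R^n$ with a Minty solution, a polynomial-time method is given in [5].

In many infinite-dimensional problems the unknown is a function. Its value $x(t)$ may be the output of firm $t$ in a large market, or the decision taken in scenario $t$ of a stochastic equilibrium model [17]. Strong convergence does not imply that $x^k(t)$ settles down for any firm or scenario. Almost everywhere convergence is known for special linear iterations, such as alternating conditional expectations [7]. We know of no such result for equilibrium problems under the Minty condition.

To state ours, let $(T,\nu)$ be a measure space and $Y$ a real Hilbert space with norm $|\cdot|$. We suppose that

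$$\mathbb H\ \text{ is a closed subspace of }\ \mathbb L=L^2(T,\nu;Y).$$

This excludes no Hilbert space, since $T$ may be a single point and $Y=\mathbb H$. The pointwise $r$-variation of a sequence $\{x^k\}\subset\mathbb L$ is

$$V_r(t)=\sup_{m\ge1}\ \sup_{n_0<\dots<n_m}\Big(\sum_{i=1}^m|x^{n_i}(t)-x^{n_{i-1}}(t)|^r\Big)^{1/r}.$$

Assume $S_M\ne\emptyset$ and the conditions (B1), (B2) of Section 2, which are weaker than (A1), (A2). Our main result, Theorem 3.1, gives an algorithm with step sizes $\alpha_k$ for which

$$\|V_r\|_{L^2(\nu)}\le \frac{90\,r}{r-2}\Big(\tfrac12 d(x^0,S_M)^2+\sum_k\alpha_k^2\Big)^{1/2}\qquad\text{for every } r>2. \tag{1.1}$$

Its iterates converge to a point of $S$ strongly and almost everywhere, and they are dominated by one $L^2$ function. Neither $C$ nor $f$ needs any pointwise structure. Thus the conclusion of [9, Theorem 4.1] is strengthened under weaker hypotheses. A change of algorithm is necessary, because the algorithm of that theorem can diverge almost everywhere. In $L^2(0,1)$, the range $r>2$ is optimal among deterministic strongly convergent methods.

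Inequality (1.1) has the form of Lépingle's inequality for martingales [13, 16]. Our construction borrows two ideas from that subject. One is the pathwise reading of martingale inequalities as trading strategies, as in Doob's upcrossing argument and in [1]. The other is the use of thresholds proportional to a running maximum [23]. We realize such a strategy as a momentum term built from the stop operators of hysteresis theory [6]. Dry friction, a related device, was used for minimization in [2].

Section 2 collects the tools. Section 3 presents the algorithm and proves (1.1). Section 4 treats noisy subgradients, and Section 5 contains the two negative results.

## 2 Preliminaries

The inner product and norm of $\mathbb L$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $d(x,D)$ is the distance from $x$ to a set $D$. The metric projection $P_C:\mathbb L\to C$ is nonexpansive and satisfies

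$$\langle P_C(x)-x,\ P_C(x)-y\rangle\le0\qquad\forall x\in\mathbb L,\ y\in C. \tag{2.1}$$

Our standing assumptions refer to the norm topology:

- **(B1)** $f(x,\cdot)$ is convex and continuous on $\Omega$ for each $x\in C$;
- **(B2)** $f(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in\Omega$.

They follow from (A1), (A2). The converse fails in infinite dimensions, for example for $f(x,y)=\langle x,y-x\rangle$. By (B1), the set

$$\partial_2f(x,x)=\{w\in\mathbb H: f(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in\Omega\}$$

is nonempty for each $x\in C$. Moreover,

$$\langle w,x-u\rangle\ge -f(x,u)\ge0\qquad\text{for } w\in\partial_2f(x,x),\ u\in S_M. \tag{2.2}$$

For $\delta\ge0$, let $\Pi_\delta$ be the projection of $Y$ onto the ball $\{s:|s|\le\delta\}$. The first lemma is the discrete energy inequality of the stop operator.

**Lemma 2.1** *Let $s,d\in Y$ with $|s|\le\delta$. Put $s'=\Pi_\delta(s+d)$ and $\ell=|s+d-s'|$. Then $|s'-s|\le|d|$ and*

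$$\langle s,d\rangle_Y\ge\tfrac12|s'|^2-\tfrac12|s|^2+\delta\ell-\tfrac12|d|^2 .$$

**Proof.** The first claim holds because $\Pi_\delta$ is nonexpansive and fixes $s$. Next, $|s+d|=|s'|+\ell$, and $|s'|=\delta$ whenever $\ell>0$. Hence $|s+d|^2\ge|s'|^2+2\delta\ell$. Expanding the left side gives the second claim. □

**Lemma 2.2** *Assume (B1), (B2). If $\{x^k\}\subset C$ converges strongly to $\bar x$ and $w^k\in\partial_2f(x^k,x^k)$, then $\{w^k\}$ is bounded.*

**Proof.** Put $\epsilon_k=\|x^k-\bar x\|$. For all $h$ in some ball about the origin of $\mathbb H$ we have $\bar x+h\in\Omega$, and so

$$\langle w^k,h\rangle\le f(x^k,\bar x+h)+\epsilon_k\|w^k\|.$$

By (B2), $\sup_kf(x^k,\bar x+h)<\infty$. Hence $\hat w^k=w^k/(1+\epsilon_k\|w^k\|)$ satisfies $\sup_k\langle\hat w^k,h\rangle<\infty$ for every $h\in\mathbb H$. The uniform boundedness principle gives $K$ with $\|w^k\|\le K(1+\epsilon_k\|w^k\|)$ for all $k$. Thus $\|w^k\|\le2K$ once $K\epsilon_k\le\frac12$. □

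**Lemma 2.3** *In the situation of Lemma 2.2, let $y\in C$ and let $\tau_k\ge0$ satisfy $\sum_k\tau_k=\infty$. If*

$$\sup_n\sum_{k<n}\tau_k\langle w^k,x^k-y\rangle<\infty,$$

*then $f(\bar x,y)\ge0$.*

**Proof.** Suppose $f(\bar x,y)<0$. By (B2) there is $\epsilon>0$ such that $\langle w^k,x^k-y\rangle\ge-f(x^k,y)\ge\epsilon$ for all large $k$. The sums then tend to $+\infty$, a contradiction. □

The following classical facts are used only in Section 5.

**Lemma 2.4**

- *(a) [14] Some orthonormal series $\sum_nc_n\varphi_n$ in $L^2(0,1)$ with $\sum_nc_n^2<\infty$ diverges almost everywhere.*
- *(b) [11] Every finite-dimensional subspace of $L^2(0,1)$ is orthogonal to some function with values in $\{-1,1\}$.*
- *(c) (Lévy; see [20]) Almost every Brownian path on $[0,1]$ has infinite $2$-variation, the supremum being taken over all partitions.*

## 3 Almost everywhere convergence algorithm for EP$(C,f)$

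We first recall the strongly convergent method of Dinh and Kim [9, Algorithm 4].

**Algorithm 1**

*Initialization.* Take $x^0\in C$, $\eta\in(0,1)$, $\rho>0$ and $B_0=C$.

*Iteration $k$.*

- *Step 1.* Let $y^k$ minimize $f(x^k,\cdot)+\frac\rho2\|\cdot-x^k\|^2$ over $C$. Stop if $y^k=x^k$.
- *Step 2.* Take the least integer $m\ge1$ for which $z^k=x^k+\eta^m(y^k-x^k)$ and $w^k\in\partial_2f(z^k,z^k)$ satisfy $\langle w^k,x^k-y^k\rangle\ge\frac\rho2\|x^k-y^k\|^2$.
- *Step 3.* Let $u^k$ be the projection of $x^k$ onto $\{x\in C:\langle w^k,x-z^k\rangle\le0\}$.
- *Step 4.* Put $B_{k+1}=\{x\in B_k:\|x-u^k\|\le\|x-x^k\|\}$ and $x^{k+1}=P_{B_{k+1}}(x^0)$.

The shrinking sets $B_k$ control oscillation in norm only. We replace them by a momentum term that damps oscillation at every point $t$ and at every scale. The normalized subgradient step is that of [4, 18]. Put

$$\mu_j=\frac1{6j(j+1)}\quad(j\ge1),\qquad\text{so that}\quad\sum_j\mu_j=\frac16 .$$

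We call the scale $j$ *active* at iteration $k$ if $k\ge2^{j-1}-1$.

**Algorithm 2**

*Initialization.* Take $x^0\in C$, $\gamma>0$, and $\alpha_k>0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Put $M_0=0$, $p^0=0$, and $s_j^0=0$ for all $j$.

*Iteration $k$.*

- *Step 1.* Take $w^k\in\partial_2f(x^k,x^k)$ and put $v^k=\alpha_kw^k/\max\{\gamma,\|w^k\|\}$.
- *Step 2.* Compute $x^{k+1}=P_C(x^k-v^k+p^k)$ and $d^{k+1}=x^{k+1}-x^k$.
- *Step 3.* Put $M_{k+1}(t)=\max\{M_k(t),|x^{k+1}(t)-x^0(t)|\}$. For each active $j$ put
$$s_j^{k+1}(t)=\Pi_{2^{-j}M_{k+1}(t)}\big(s_j^k(t)+d^{k+1}(t)\big).$$
For the other $j$ put $s_j^{k+1}=0$.
- *Step 4.* Put $p^{k+1}=\sum_j\mu_j(s_j^{k+1}-s_j^k)$.

**Remark 3.1** There is no linesearch and no auxiliary convex program besides $P_C$. Step 3 consists of $1+\lfloor\log_2(k+1)\rfloor$ pointwise truncations. Since $|s_j^k|\le2^{-j}M_k$ and $M_k\in L^2(\nu)$, each $s_j^k$ belongs to $\mathbb L$.

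Let $\ell_j^{k+1}=|s_j^k+d^{k+1}-s_j^{k+1}|$ if $j$ is active at iteration $k$, and $\ell_j^{k+1}=0$ otherwise. Define

$$A_j=\sum_{k\ge1}2^{-j}M_k\ell_j^k,\qquad A=\sum_j\mu_jA_j,\qquad D_k=\sum_j\mu_j\int_T2^{-j}M_k\ell_j^k\,d\nu .$$

Thus $A$ is a nonnegative function on $T$ with $\int_TA\,d\nu=\sum_{k\ge1}D_k$. The next lemma serves to bound this integral, and the one after it bounds $V_r$ by $A$. Both hold for an arbitrary sequence $\{v^k\}\subset\mathbb H$ in Steps 2–4.

**Lemma 3.1** *For every $y\in C$ and $n\ge0$,*

$$\tfrac13\|x^n-y\|^2+\sum_{k=1}^nD_k+\sum_{k<n}\langle v^k,x^k-y\rangle\le\tfrac12\|x^0-y\|^2+\sum_{k<n}\|v^k\|^2. \tag{3.1}$$

**Proof.** Put $s^k=\sum_j\mu_js_j^k$ and $Q_k=\frac12\sum_j\mu_j\|s_j^k\|^2$, with $s^{-1}=0$ and $d^0=0$. Then $p^k=s^k-s^{k-1}$.

Since $|s_j^k|\le2^{-j}M_{k+1}$, Lemma 2.1 applies pointwise to each active scale. Its two conclusions are trivial for the other scales, where $s_j^k=s_j^{k+1}=0$ and $\ell_j^{k+1}=0$. Integrating and summing with the weights $\mu_j$, we get

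$$\|p^k\|\le\tfrac16\|d^k\|,\qquad\langle s^k,d^{k+1}\rangle\ge Q_{k+1}-Q_k+D_{k+1}-\tfrac1{12}\|d^{k+1}\|^2. \tag{3.2}$$

Define

$$\Phi_k=\tfrac12\|x^k-y\|^2-\langle s^{k-1},x^k-y\rangle+Q_k+\tfrac1{12}\|d^k\|^2 .$$

For any $a\in\mathbb L$ we have $\langle s^k,a\rangle\le Q_k+\frac1{12}\|a\|^2$ and $|\langle p^k,a\rangle|\le\frac1{12}(\|d^k\|^2+\|a\|^2)$. As $s^{k-1}=s^k-p^k$, it follows that

$$\Phi_k\ge\tfrac13\|x^k-y\|^2. \tag{3.3}$$

By (2.1) and Step 2,

$$\langle d^{k+1}+v^k-p^k,\ x^{k+1}-y\rangle\le0. \tag{3.4}$$

The first two terms in (3.4) satisfy

$$\langle d^{k+1},x^{k+1}-y\rangle=\tfrac12\|x^{k+1}-y\|^2-\tfrac12\|x^k-y\|^2+\tfrac12\|d^{k+1}\|^2,$$

$$\langle v^k,x^{k+1}-y\rangle\ge\langle v^k,x^k-y\rangle-\|v^k\|^2-\tfrac14\|d^{k+1}\|^2.$$

The third is

$$-\langle p^k,x^{k+1}-y\rangle=-\langle s^k,x^{k+1}-y\rangle+\langle s^{k-1},x^k-y\rangle+\langle s^k-p^k,d^{k+1}\rangle,$$

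and (3.2) gives

$$\langle s^k-p^k,d^{k+1}\rangle\ge Q_{k+1}-Q_k+D_{k+1}-\tfrac16\|d^{k+1}\|^2-\tfrac1{12}\|d^k\|^2.$$

Insert these relations in (3.4). Since $\frac12-\frac14-\frac16=\frac1{12}$, we obtain

$$\Phi_{k+1}+D_{k+1}+\langle v^k,x^k-y\rangle\le\Phi_k+\|v^k\|^2 .$$

Now sum over $k<n$, and use (3.3) and $\Phi_0=\frac12\|x^0-y\|^2$. □

**Lemma 3.2** *For almost every $t$ and all $r>2$,*

$$V_r(t)\le\frac{90\,r}{r-2}\sqrt{A(t)} .$$

**Proof.** Fix a point $t$ at which the recursions of Step 3 hold and $A(t)<\infty$, and omit it from the notation. Put $M=\sup_kM_k$ and $\kappa=r/(r-2)$.

We first bound $M$. Scale $1$ is always active. Let $c^k=x^k-x^0-s_1^k$. The vector $s_1^{k+1}$ is a multiple, by a factor in $[0,1]$, of $s_1^k+d^{k+1}=x^{k+1}-x^0-c^k$. So $c^{k+1}$ lies on the segment from $c^k$ to $x^{k+1}-x^0$, and by induction $|c^k|\le M_k$. Also $|c^{k+1}-c^k|=\ell_1^{k+1}$, whence

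$$|c^{k+1}|^2-|c^k|^2\le2M_{k+1}\ell_1^{k+1}.$$

Summing gives $|c^k|^2\le4A_1$ for every $k$. Given $k$, choose $i\le k$ with $|x^i-x^0|=M_k$. Then $|c^i|\ge M_k-\frac12M_i\ge\frac12M_k$. Therefore

$$M^2\le16A_1\le192A. \tag{3.5}$$

Now fix $n_0<\dots<n_m$. For a pair $(a,b)=(n_{i-1},n_i)$, write $\Delta=|x^b-x^a|$, so that $\Delta\le M_a+M_b\le2M_b$. Discard the pairs with $\Delta=0$ and divide the rest as follows.

*Case 1: $M_b>2M_a$.* Here $\Delta^2\le(M_a+M_b)^2\le3(M_b^2-M_a^2)$. The sum of $\Delta^2$ over these pairs is at most $3M^2$.

*Case 2: $M_b\le2M_a$.* Assign to the pair the unique $j\ge1$ with

$$2^{2-j}M_b\le\Delta<2^{3-j}M_b .$$

Suppose $j$ is active at iteration $a$. Then it stays active, and

$$\sum_{k=a+1}^b\ell_j^k\ge\Delta-|s_j^a|-|s_j^b|\ge\Delta/2 .$$

For $a<k\le b$ we have $2^{-j}M_k\ge2^{-j-1}M_b>\Delta/16$. Hence

$$\Delta^2\le32\sum_{k=a+1}^b2^{-j}M_k\ell_j^k .$$

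If $j$ is not active at iteration $a$, then $a<2^{j-1}-1$. There are at most $2^{j-1}$ such pairs, and each has $\Delta^2\le64\cdot4^{-j}M^2$. Since the intervals $(a,b]$ are disjoint, the sum of $\Delta^2$ over all pairs assigned to $j$ is at most $32(A_j+2^{-j}M^2)$.

Every pair has $\Delta\le2M$. A pair assigned to $j$ has $\Delta^{r-2}\le\theta_j(2M)^{r-2}$, where $\theta_j=\min\{1,2^{2-j}\}^{r-2}$. The two cases together give

$$\sum\Delta^r\le(2M)^{r-2}\Big(35M^2+32\sum_j\theta_jA_j\Big). \tag{3.6}$$

We claim that $j(j+1)\theta_j\le6\kappa^2$. This is clear for $j\le2$. For $j\ge3$, use $j(j+1)\le12(j-2)^2$ and $z^22^{-z}\le2$ with $z=(j-2)(r-2)$. They give $j(j+1)\theta_j\le24/(r-2)^2\le6\kappa^2$.

Consequently $\sum_j\theta_jA_j\le36\kappa^2A$. By (3.5), the last factor in (3.6) is at most $7872\kappa^2A\le(90\kappa)^2A$, and $2M\le90\kappa\sqrt A$. Thus $\sum\Delta^r\le(90\kappa\sqrt A)^r$. □

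We can now prove the main result.

**Theorem 3.1** *Assume (B1), (B2) and $S_M\ne\emptyset$. The sequence $\{x^k\}$ generated by Algorithm 2 satisfies (1.1) for every $r>2$. There is $x^*\in S$ such that*

$$\|x^k-x^*\|\to0,\qquad x^k(t)\to x^*(t)\ \text{ for almost every }t,\qquad\sup_k|x^k-x^*|\in L^2(\nu).$$

**Proof.** Write $v^k=\tau_kw^k$ with $\tau_k=\alpha_k/\max\{\gamma,\|w^k\|\}$, and note that $\|v^k\|\le\alpha_k$. Let $u\in S_M$. By (2.2), $\langle v^k,x^k-u\rangle\ge0$. Lemma 3.1 with $y=u$ therefore gives

$$\int_TA\,d\nu\le\tfrac12\|x^0-u\|^2+\sum_k\alpha_k^2 .$$

Taking the infimum over $u$ and applying Lemma 3.2, we obtain (1.1).

In particular $V_3\in L^2(\nu)$. A sequence of finite $3$-variation is Cauchy, so $x^k(t)$ has a limit $x^*(t)$ for almost every $t$, and $|x^k-x^*|\le V_3$. Dominated convergence gives $\|x^k-x^*\|\to0$. Since $C$ is closed, $x^*\in C$.

It remains to show that $x^*\in S$. By Lemma 2.2, $\{w^k\}$ is bounded, so $\sum_k\tau_k=\infty$. For each $y\in C$, inequality (3.1) bounds the sums $\sum_{k<n}\tau_k\langle w^k,x^k-y\rangle$ from above. Lemma 2.3 yields $f(x^*,y)\ge0$. □

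**Remark 3.2** Different choices of $\mathbb L$ give different conclusions under the hypotheses of Theorem 3.1.

- If $T$ is a single point, we obtain strong convergence in an arbitrary Hilbert space.
- If $\mathbb H$ is the subspace of nonanticipative policies in a multistage model [17], the decisions converge in almost every scenario.
- If $\mathbb H=H^1(G)$ with $G\subset\mathbb R^n$ open, embed it in $L^2(G;\mathbb R^{1+n})$ by $x\mapsto(x,\nabla x)$. Then the iterates and their gradients converge almost everywhere.
- Suppose $T$ is a set of firms of finite measure, $\mathbb H=\mathbb L$, and $C$ consists of the functions with values in a fixed closed convex subset of $Y$. If the subgradients are bounded by $\gamma$, all four steps act pointwise. Firm $t$ then needs only its own component $w^k(t)$, and the action of almost every firm converges.

## 4 Stochastic algorithm for EP$(C,f)$

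For noisy variational inequalities in $\mathbb R^n$, almost sure convergence is proved in [12] when every solution is a Minty solution. Complexity bounds under Minty-type conditions can be found in [3]. We now extend Theorem 3.1 to noisy data by means of clipping, a standard device (see, e.g., [21]).

In this section $\mathbb L$ is separable, and $\{\mathcal F_k\}$ is a filtration on a probability space unrelated to $T$. At iteration $k$ we observe $g^k=w^k+\xi^k$. Here $w^k\in\partial_2f(x^k,x^k)$ is $\mathcal F_k$-measurable, $\xi^k\in\mathbb H$ is $\mathcal F_{k+1}$-measurable, and

$$\mathbf E[\xi^k\mid\mathcal F_k]=0,\qquad\mathbf E[\|\xi^k\|^q\mid\mathcal F_k]\le\sigma^q \tag{4.1}$$

for constants $q\in(1,2]$ and $\sigma\ge0$.

**Algorithm 3**

*Initialization.* As in Algorithm 2, with $\alpha_k=(k+1)^{-2/3}$. Put $\gamma_k=(k+1)^{1/3}$.

*Iteration $k$.* Put $v^k=\alpha_kg^k/\max\{\gamma_k,\|g^k\|\}$ and perform Steps 2–4 of Algorithm 2.

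The algorithm uses neither $q$ nor $\sigma$. Put $\beta_k=\sigma^q\alpha_k\gamma_k^{-q}$ and $\beta=\sum_k\beta_k$. This sum is finite because $q>1$.

**Theorem 4.1** *Let $\mathbb L$ be separable, and assume (B1), (B2), (4.1) and $S_M\neq\emptyset$. For every $r>2$, the iterates of Algorithm 3 satisfy*

$$\mathbf E\,\|V_r\|_{L^2(\nu)}^2\le\Big(\frac{90\,r}{r-2}\Big)^2\Big(d(x^0,S_M)^2+2\sum_k\alpha_k^2+3\beta^2\Big).$$

*With probability one, $\{x^k\}$ converges to a point of $S$ both strongly and $\nu$-almost everywhere.*

**Proof.** Let $\psi_k(g)=\gamma_k/\max\{\gamma_k,\|g\|\}$, so that $v^k=\psi_k(g^k)g^k/(k+1)$. The function $\psi_k$ takes values in $(0,1]$ and is $\gamma_k^{-1}$-Lipschitz. Hence

$$|\psi_k(g^k)-\psi_k(w^k)|\le\min\{1,\|\xi^k\|/\gamma_k\}\le(\|\xi^k\|/\gamma_k)^{q-1}. \tag{4.2}$$

By (4.1) we can write $\mathbf E[v^k\mid\mathcal F_k]=\tau_kw^k+e^k$, where

$$\tau_k=\frac{\mathbf E[\psi_k(g^k)\mid\mathcal F_k]}{k+1},\qquad e^k=\frac{\mathbf E[(\psi_k(g^k)-\psi_k(w^k))\xi^k\mid\mathcal F_k]}{k+1}.$$

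By (4.2), $\|e^k\|\le\beta_k$.

Fix $u\in S_M$. Since $\|d^{k+1}\|\le\alpha_k+\frac16\|d^k\|$, each $x^k$ and each $D_k$ is a bounded random variable. So the numbers

$$m_n=\max_{k\le n}\ \mathbf E\Big[\tfrac13\|x^k-u\|^2+\sum_{i=1}^kD_i\Big]$$

are finite. For $k\le n$, (2.2) gives $\mathbf E\langle v^k,x^k-u\rangle\ge-\beta_k\sqrt{3m_n}$. Put $R=\frac12\|x^0-u\|^2+\sum_k\alpha_k^2$. Taking expectations in (3.1), we get

$$m_n\le R+\beta\sqrt{3m_n}\le R+\tfrac12m_n+\tfrac32\beta^2 .$$

Thus $m_n\le2R+3\beta^2$ for every $n$. It follows that $\mathbf E\int_TA\,d\nu\le2R+3\beta^2$ and $\sup_k\mathbf E\|x^k\|^2<\infty$. Lemma 3.2 now gives the stated inequality. As in the proof of Theorem 3.1, with probability one $x^k$ converges strongly and $\nu$-almost everywhere to some $x^*\in C$.

By Lemma 2.2, $\{w^k\}$ is almost surely bounded, so $\psi_k(w^k)=1$ for all large $k$. For these $k$, (4.2) gives $(k+1)\tau_k\ge1-\sigma/\gamma_k$. Hence $\sum_k\tau_k=\infty$ almost surely.

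Fix $y\in C$ and put $\zeta^k=v^k-\mathbf E[v^k\mid\mathcal F_k]$. Since $\|\zeta^k\|\le2\alpha_k$, the martingale $\sum_{k<n}\langle\zeta^k,x^k-y\rangle$ is bounded in mean square, and so it converges almost surely. The series $\sum_k\langle e^k,x^k-y\rangle$ almost surely converges absolutely. Inserting $v^k=\tau_kw^k+e^k+\zeta^k$ in (3.1), we find

$$\sup_n\sum_{k<n}\tau_k\langle w^k,x^k-y\rangle<\infty\quad\text{almost surely}.$$

By Lemma 2.3, $f(x^*,y)\ge0$ almost surely. Apply this to all $y$ in a countable dense subset of $C$. Since $f(x^*,\cdot)$ is continuous, $x^*\in S$ almost surely. □

## 5 Examples and sharpness

In this section $C=\Omega=\mathbb H=\mathbb L=L^2(0,1)$. Let $\mathcal M$ be the class of maps $F:\mathbb H\to\mathbb H$ with the following two properties:

- $x^k\rightharpoonup x$ implies $\|F(x^k)-F(x)\|\to0$;
- there is $u$ such that $\langle F(x),x-u\rangle\ge0$ for all $x$.

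For $F\in\mathcal M$, the bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies (A1), (A2) and $S_M\ne\emptyset$, and $S=F^{-1}(0)$. So all the problems below satisfy the hypotheses of [9].

Fix an orthonormal basis $\{e_i\}_{i\ge0}$ and define the norm $\|x\|_w=(\sum_i4^{-i}\langle x,e_i\rangle^2)^{1/2}$. Weakly convergent sequences converge in this norm.

**Example 5.1** *For any $\rho>0$ and $\eta\in(0,1)$, there is $F\in\mathcal M$ for which Algorithm 1, started at $0$, diverges almost everywhere.*

Take the series of Lemma 2.4(a). After deleting zero terms and changing signs, we may assume that all $c_n>0$. For $k\ge0$ put

$$a_k=\sum_{n=1}^kc_n\varphi_n,\qquad b_k=a_k+2c_{k+1}\varphi_{k+1},\qquad g_k=-\frac{2\rho}\eta c_{k+1}\varphi_{k+1},$$

and let $a$ be the strong limit of $a_k$. The points $a_0,b_0,a_1,b_1,\dots$ are distinct, differ from $a$, and converge to $a$. Hence they are the centers of pairwise disjoint open $\|\cdot\|_w$-balls.

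Let $\chi_k:\mathbb H\to[0,1]$ be $\|\cdot\|_w$-continuous, equal to $1$ at $a_k$ and $b_k$, and zero outside the balls about these two points. Define

$$\theta_k(x)=\min\Big\{1,\max\Big\{0,\ 3-\frac{\langle x,\varphi_{k+1}\rangle}{c_{k+1}}\Big\}\Big\},\qquad F(x)=\sum_k\chi_k(x)\theta_k(x)g_k .$$

At most one term is nonzero at each $x$, and $\|g_k\|\to0$. So the series converges uniformly and $F$ has the required continuity. Where $\theta_k(x)>0$ we have $\langle g_k,x-3a\rangle>0$. Thus $F\in\mathcal M$, with $u=3a$. Also $F(a_k)=F(b_k)=g_k$.

Suppose that $x^k=a_k$ and $B_k=\{x:\langle x,\varphi_n\rangle\ge c_n,\ 1\le n\le k\}$, which is true for $k=0$. Then $y^k=a_k-g_k/\rho$. The first trial point of the linesearch is $b_k$. It is accepted, because $\langle g_k,x^k-y^k\rangle=\rho\|x^k-y^k\|^2$. Step 3 gives $u^k=b_k$. Step 4 adds the constraint $\langle x,\varphi_{k+1}\rangle\ge c_{k+1}$ and gives $x^{k+1}=a_{k+1}$. By induction $x^k=a_k$ for all $k$, and this sequence diverges almost everywhere. □

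We turn to the exponent $r$. A *deterministic method* is a rule that produces points $z^0,z^1,\dots$ and marks some of them as its iterates. The point $z^k$ and the decision to mark it may depend in any way on $F(z^0),\dots,F(z^{k-1})$. A method that stops repeats its last iterate. Algorithms 1 and 2 are of this kind. The next proof uses a resisting oracle in the sense of [15].

**Theorem 5.1** *Suppose that, for every $F\in\mathcal M$, a deterministic method produces an infinite sequence of iterates converging strongly to a solution. Then there is $F\in\mathcal M$, with a unique solution, for which these iterates have $V_2(t)=\infty$ for almost every $t$.*

**Proof.** We first find numbers $c_n>0$ with $\sum_nc_n^2<\infty$ and the following property:

(∗) for independent symmetric signs $\varepsilon_n$, the partial sums of $\sum_nc_n\varepsilon_n$ almost surely have infinite $2$-variation.

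By Lemma 2.4(c) and continuity, the $2$-variation of a Brownian path over the dyadic grids of $[0,1]$ increases to infinity almost surely. So for each $m\ge1$ there is a finite grid on which it exceeds $m2^m$ with probability greater than $1-2^{-m}$. By the central limit theorem, the same holds for the $2$-variation of a simple random walk with $N_m$ steps of size $N_m^{-1/2}$, for a suitable $N_m$. Let $\{c_n\}_{n\ge1}$ consist of consecutive blocks, the $m$-th having $N_m$ terms equal to $2^{-m}N_m^{-1/2}$. Then $\sum_nc_n^2<\infty$. For each $m$, the $2$-variation in (∗) exceeds $m$ with probability greater than $1-2^{-m}$. This proves (∗).

We now construct the answers given to the method. Put $W_{-1}=\{0\}$ and $u_{-1}=0$. When the method produces $z^k$, proceed as follows.

1. Let $W_k'$ be the span of $W_{k-1}$, $z^k$, $e_k$, the constant $1$, and all products of the previously chosen functions $\varepsilon_0,\dots,\varepsilon_{k-1}$. By Lemma 2.4(b), choose $\varepsilon_k\perp W_k'$ with values $\pm1$. Put $W_k=W_k'+\mathbb R\varepsilon_k$, and let $P_k$ be the orthogonal projection onto $W_k$.
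2. Suppose that $n-1$ earlier steps were successful. Call step $k$ *successful* if $z^k$ is marked and $\|z^k-u_{k-1}\|\le2^{-n}$. Put $b_k=c_n$ in that case and $b_k=2^{-k}$ otherwise. Put $u_k=u_{k-1}+b_k\varepsilon_k$.
3. Put $\chi_k(x)=\min\{1,\|x-z^0\|_w,\dots,\|x-z^{k-1}\|_w\}$, and give the answer
$$\sum_{i\le k}2^{-i}\chi_i(z^k)(P_iz^k-u_i).$$

Every nonempty product of distinct functions $\varepsilon_k$ has mean zero. Hence they are independent symmetric signs on $(0,1)$, and in particular orthonormal. Since $\sum_kb_k^2<\infty$, the sequence $u_k$ converges strongly to some $u$. Moreover $P_iu=u_i$, because $u_i\in W_i$ and $\varepsilon_k\perp W_i$ for $k>i$. Define

$$F(x)=\sum_{i\ge0}2^{-i}\chi_i(x)P_i(x-u).$$

Each term maps weakly convergent sequences to strongly convergent ones, and the series converges uniformly on bounded sets. Also

$$\langle F(x),x-u\rangle=\sum_i2^{-i}\chi_i(x)\|P_i(x-u)\|^2\ge0. \tag{5.1}$$

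So $F\in\mathcal M$. Since $\chi_i(z^k)=0$ for $i>k$, the answer given at step $k$ is exactly $F(z^k)$.

The sum in (5.1) is positive for $x\ne u$. Indeed, if $x$ is none of the points $z^k$, then every $\chi_i(x)$ is positive and $P_i(x-u)\to x-u\neq0$. If $x=z^k$ with $k$ minimal, then $\chi_k(x)>0$ and $\langle P_k(x-u),\varepsilon_k\rangle=-b_k\ne0$. Therefore $S=\{u\}$.

By hypothesis the marked points converge strongly to $u$, and so does $u_{k-1}$. Hence there are infinitely many successful steps $k_1<k_2<\cdots$. We have

$$z^{k_n}=\sum_{m<n}c_m\varepsilon_{k_m}+\sum_{\substack{k<k_n\\ k\text{ not successful}}}2^{-k}\varepsilon_k+\big(z^{k_n}-u_{k_n-1}\big).$$

Regard the three terms as sequences in $n$. The second has finite $1$-variation at every point. The third has finite $1$-variation almost everywhere, because its norms are summable. By (∗), the first has infinite $2$-variation almost everywhere. The triangle inequality shows that $\{z^{k_n}(t)\}$ has infinite $2$-variation for almost every $t$. As this is a subsequence of the iterates, the theorem follows. □

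**Conclusion.** Under (B1), (B2) and solvability of the Minty problem, a projected subgradient method with a hysteresis momentum term converges to an equilibrium strongly and almost everywhere. Its pointwise $r$-variation is square integrable for every $r>2$. In separable spaces these conclusions hold almost surely under the noise model (4.1). In $L^2(0,1)$, no deterministic strongly convergent method can guarantee the same for $r=2$, even under the hypotheses of Dinh and Kim. The estimates control the total oscillation of the iterates; they do not give a rate in $k$ for $\|x^k-x^*\|$.
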